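# Periodic components of the superwandering set of inner mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider orientation preserving inner mappings of the sphere of degree $d\ge2$ with north–south dynamics between two completely invariant branch points. We prove that a periodic component of the superwandering set of such a mapping is either a disc or a completely invariant infinitely connected domain. In the first case the mapping is semiconjugate, off the poles, to $z^d$ on the circle. In the second case it is monotonically semiconjugate to $z^d$ on the punctured disc. The second case holds whenever the points that are not superwandering form a totally disconnected set. No invariant foliation or smoothness is assumed. We also prove that every non-invertible self-covering of the open annulus has points that are not superwandering.

**Keywords** inner mappings, superwandering set, neutral section, Böttcher coordinate

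**UDC** 517.938.5

Write the sphere as $S^2=A\cup\{\pm\infty\}$, where $A=\mathbb R\times\mathbb R/\mathbb Z$ has coordinates $(r,\phi)$. An inner mapping $f:S^2\to S^2$ is a continuous, open, finite-to-one surjection. We call $f$ a *north–south mapping of degree* $d\ge2$ if $f^{-1}(\pm\infty)=\{\pm\infty\}$, the restriction $f|_A$ is an orientation preserving $d$-sheeted covering, and for all neighbourhoods $V^\pm$ of $\pm\infty$
$$f^n(S^2\setminus V^-)\subset V^+\quad\text{for all large }n.\tag{1}$$
The model is $\Phi(r,\phi)=(r+1,d\phi)$. The substitution $z=\exp(-d^r+2\pi i\phi)$ turns it into $z^d$ on the punctured disc.

A point of $A$ is superwandering if it has a neighbourhood on which all iterates of $f$ are injective. Denote the set of these points by $W$, and put $\Lambda=A\setminus W$.

By a theorem of Birkhoff and Smith [1], periodic regular components of the wandering set of a surface homeomorphism are discs or annuli. Vlasenko [2] showed that non-invertible mappings have infinitely many conjugacy classes on such an annulus. His examples are north–south mappings built to preserve the foliations $\{r=\text{const}\}$ and $\{\phi=\text{const}\}$. They are distinguished by the periods of components of $W$.

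We ask what the periodic components of $W$ look like for an arbitrary north–south mapping, and how much of the two foliations they force. The foliations will appear as level sets of the following functions.

- A *radial coordinate* is a continuous $\rho:A\to\mathbb R$ that tends to $\pm\infty$ at $\pm\infty$ and satisfies $\rho\circ f=\rho+1$.
- An *angular coordinate* is a continuous $\theta:A\to\mathbb R/\mathbb Z$ that is homotopic to $\phi$ and satisfies $\theta\circ f=d\theta$.

In general either may fail to exist (Examples 2 and 3).

**Theorem 1** *Let $f$ be a north–south mapping of degree $d\ge2$, and let $P$ be a component of $W$ of period $p$. Exactly one of the following holds.*

*(I) All iterates of $f$ are injective on $P$. Then $P$ is an open disc and $f^p|_P$ is conjugate to a translation. There is an angular coordinate $\theta$ constant on every component of $W$, and $p$ is the period of $\theta(P)$ under multiplication by $d$.*

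*(II) $f^{-1}(P)=P$. Then $P$ is infinitely connected and is the only periodic component. There is a continuous surjection $H:S^2\to S^2$ with connected fibres such that $H\circ f=\Phi\circ H$ and $H(\Lambda)=A$.*

**Corollary** *If the set $W$ of a north–south mapping is nonempty and has finitely many components, then (II) holds. In particular, (II) holds if $\Lambda$ is totally disconnected.*

For $\Phi$ itself $\Lambda=A$. Thus a topological Böttcher coordinate is forced by the behaviour opposite to the holomorphic one. The proof passes through two further results.

**Theorem 2** *If some iterate of a north–south mapping is not injective on some component of $W$, periodic or not, then the mapping has a radial coordinate.*

**Theorem 3** *Let $f:A\to A$ be any covering with at least two sheets. Let $\Lambda$ be the set of points having no neighbourhood on which all iterates are injective. Either $\Lambda$ meets every non-contractible loop, or it contains continuum many disjoint nonempty perfect compact sets. In particular, $\Lambda\ne\emptyset$.*

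The general theory of superwandering points is developed in [3]. Earlier results on coordinates assume a global invariant structure. Conjugacy to $\Phi$ is proved in [4] given an invariant foliation by circles in which neutral sections are dense. The paper [5] drops the density and keeps the foliation. Iglesias, Portela, Rovella and Xavier [6] obtain an angular coordinate from an inessential closed connected set that joins the two ends and is either invariant or disjoint from its image. They also construct a covering without an angular coordinate.

Case (I) adapts the method of [4, 6], which orders a family of disjoint curves. In case (II) the curves cross their translates. The main new step (Lemmas 3 and 4) shows that these crossings produce an invariant function.

## Preliminaries.

In this section and the next, $f:A\to A$ is an orientation preserving covering of degree $d\ge2$ that fixes both ends. Condition (1) is not assumed.

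Let $\pi:\tilde A\to A$ be the universal covering, $T$ the deck translation $\phi\mapsto\phi+1$, and $F$ a lift of $f$. Then $F$ is a homeomorphism and $FT=T^dF$. Put $\Gamma=\mathbb Z[1/d]$ and
$$T_t=F^{-n}T^jF^n\qquad\text{for }t=j/d^n\in\Gamma .$$
This is a well defined action of $\Gamma$, and $FT_t=T_{dt}F$. Each $T_t$ with $t\neq0$ is conjugate to a nontrivial translation. We write $X_t=T_t(X)$ and $\Gamma X=\bigcup_tX_t$.

The group $G=\Gamma/\mathbb Z$ acts freely on $A$ by the deck transformations of the iterates of $f$. The action extends to $S^2$ and fixes the poles. Its orbits in $A$ are the neutral sections $\bigcup_n f^{-n}(f^n(x))$ of [2].

**Definition 1** A subset of $A$ (of $\tilde A$) is *free* if it is disjoint from its images under all nontrivial elements of $G$ (of $\Gamma$).

A subset of $A$ is free exactly when all iterates of $f$ are injective on it. Let $W$ be the set of points with a free neighbourhood. Since $f^{-n}(f^n(V))$ is the union of the translates of $V$ under the deck group of $f^n$, these are the neutrally wandering points of [2]. Under (1) every point of $A$ is wandering, so $W$ is the superwandering set of [2].

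The set $W$ is open and $f^{-1}(W)=W$. Hence $f$ maps each component of $W$ onto a component as a covering, and $G$ permutes the components.

**Definition 2** A *circle* is a non-contractible simple closed curve in $A$. Its *upper side* is the component of its complement in $S^2$ that contains $+\infty$.

Besides the Schoenflies theorem, we use the following standard facts (see [7]). A path with distinct endpoints contains an arc joining them. A non-contractible loop in $A$ contains a circle. A closed totally disconnected set does not separate a connected surface. A nondegenerate metric continuum with at most two non-cut points is an arc.

**Lemma 1** *Every circle meets each of its $G$-translates. A connected open set $V\subset A$ that is preserved by a nontrivial $g\in G$ contains a circle.*

*Proof.* If $C\cap gC=\emptyset$, then $g$ or $g^{-1}$ maps the upper side of $C$ strictly into itself. This is impossible because $g$ has finite order.

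A path in $V$ from $x$ to $gx$ lifts to a path from $\tilde x$ to $T_t\tilde x$ with $t\ne0$. Its successive translates join $\tilde x$ to $T_{mt}\tilde x$, where $m$ can be chosen so that $mt$ is a nonzero integer. The projection is a non-contractible loop in $V$. ∎

## Linked arcs.

**Definition 3** For free compact arcs $U,D\subset\tilde A$ put
$$S(U,D)=\{t\in\Gamma: U_t\cap D\ne\emptyset\}.$$
The pair $(U,D)$ is *linked* if $S(U,D)$ has at least two elements.

The next statement is a known consequence of Franks' lemma [8]; see [9, §3.3]. We recall how it follows from Brouwer's theorem: an orientation preserving homeomorphism of the plane with a periodic point has a fixed point.

**Lemma 2** *The set $S(U,D)$ is an interval of the ordered set $\Gamma$.*

*Proof.* Suppose not. After translating $U$, we find $\tau=T_{1/d^n}$ and $m\ge2$ such that $D$ meets $U$ and $\tau^mU$ but misses $\tau^kU$ for $0<k<m$. Replace $U$ and $D$ by connected open neighbourhoods so small that $\tau D\cap D=\emptyset$ and $\tau^kU\cap(U\cup D)=\emptyset$ for $0<k<m$.

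Take $x\in U\cap D$ and $y\in U$ with $\tau^my\in D$. Choose orientation preserving homeomorphisms $u$ and $v$, supported in $U$ and $D$ respectively, with $u(x)=y$ and $v(\tau^my)=x$. Then $\sigma=v\tau u$ satisfies $\sigma^m(x)=x$.

However, $\sigma$ has no fixed point. There is none in $U$, since $\sigma(U)=\tau U$. A fixed point $z\notin U$ would satisfy $\tau z=v^{-1}z$. This gives $\tau z\in D$ if $z\in D$, and $\tau z=z$ otherwise. Both are impossible. ∎

**Lemma 3** *Every linked pair $(U,D)$ contains two linked pairs of subarcs $(U^0,D^0)$ and $(U^1,D^1)$ such that $\Gamma(U^0\cup D^0)$ and $\Gamma(U^1\cup D^1)$ are disjoint.*

*Proof.* By Lemma 2 we can choose $a_0<b_0<a_1<b_1$ in $S(U,D)$. Put $J_i=[a_i,b_i]\cap\Gamma$. Let $D^i$ be a subarc of $D$ that joins $U_{a_i}$ to $U_{b_i}$ and meets these two arcs only at its endpoints.

We claim that $S(U,D^i)=J_i$. Lemma 2 gives $J_i\subset S(U,D^i)$. If $D^i$ met $U_t$ with $t>b_i$, then a part of $D^i$ would join $U_{a_i}$ to $U_t$ without meeting $U_{b_i}$, contrary to Lemma 2. The case $t<a_i$ is symmetric. It follows that $D^0\cap D^1=\emptyset$, since otherwise $D^0\cup D^1$ would be an arc contradicting Lemma 2.

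The compact sets $D_{-b_0}$ and $D_{-a_1}$ are disjoint. Cut $U$ into finitely many subarcs so short that no piece, and no union of two adjacent pieces, meets both sets. If $V$ is such a piece or union, then $S(V,D)$ does not contain both $b_0$ and $a_1$. By Lemma 2 it therefore meets at most one of $J_0$ and $J_1$.

Since $J_i$ is infinite, some piece $U^i$ is linked with $D^i$. Then $S(U^i,D)$ meets $J_i$. The preceding paragraph gives
$$U^0\cap U^1=\emptyset,\qquad S(U^0,D^1)=S(U^1,D^0)=\emptyset.$$
As $U$ and $D$ are free, the lemma follows. ∎

We now pass from an ordered family of invariant separating sets to a function. This device is familiar from rotation theory [10].

**Lemma 4** *If $(U,D)$ is linked, there is a continuous $G$-invariant function $h:S^2\to[0,1]$ that equals $0$ near $-\infty$, equals $1$ near $+\infty$, and is not constant on $\pi(D\cap\Gamma U)$.*

*Proof.* Call $\pi(\Gamma(U\cup D))$ the *belt* of the pair. Take $a<b$ in $S(U,D)$. Whenever $s,t\in\Gamma$ and $0<t-s\le b-a$, the arc $D_{s-a}$ meets both $U_s$ and $U_t$. Thus $\Gamma(U\cup D)$ is path connected. So a belt is connected, is $G$-invariant and contains a circle.

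Let $Y$ and $Y'$ be disjoint belts containing circles $C$ and $C'$. Write $Y<Y'$ if $C'$ lies on the upper side of $C$. Since the belts are connected, this does not depend on the choice of the circles.

Applying Lemma 3 twice, we find inside any linked pair three linked pairs with disjoint belts. Do this for $(U,D)$ and call the middle belt $Y^{1/2}$. Repeat inside the lower and upper pairs to obtain $Y^{1/4}$ and $Y^{3/4}$, and so on. This gives disjoint belts $Y^\lambda$, indexed by the dyadic numbers in $(0,1)$ and ordered as their indices. Each of them meets $\pi(D\cap\Gamma U)$.

Let $O^\lambda$ be the lower side of a circle in $Y^\lambda$. The belts are invariant, so $g\overline{O^\lambda}\subset O^\mu$ for all $g\in G$ and $\lambda<\mu$. Hence
$$\eta(x)=\inf\bigl(\{1\}\cup\{\lambda:x\in O^\lambda\}\bigr)$$
is continuous and $G$-invariant. It equals $\lambda$ on $Y^\lambda$, $0$ at $-\infty$ and $1$ at $+\infty$. Take $h=\min(1,\max(0,3\eta-1))$. ∎

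**Lemma 5** *If $W$ contains a non-contractible loop, then a linked pair exists.*

*Proof.* We may take the loop polygonal. Lift it to a path, and cut this path into free segments $U^1,\dots,U^k$. By Lemma 1, the union of the sets $S(U^i,U^j)$ meets every coset of $\mathbb Z$ in $\Gamma$. So one of these sets is infinite. ∎

*Proof of Theorem 3.* Replacing $f$ by $f^2$ does not change $\Lambda$, so we may assume that $f$ preserves the orientation and the ends. Suppose that $\Lambda$ misses a non-contractible loop. Lemmas 5 and 4 give a function $h$.

Each level set $h^{-1}(s)$ with $0<s<1$ is a nonempty compact $G$-invariant subset of $A$. It contains a minimal set $M$ of $G$. The orbits are infinite, so $M$ has a non-isolated point, and by minimality $M$ is perfect. Every point of $M$ is then a limit of other points of its orbit. Thus $M\subset\Lambda$. ∎

## Construction of the radial coordinate.

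From now on $f$ is a north–south mapping. Let $\mathcal C$ be the algebra of continuous $G$-invariant real functions on $S^2$. Such functions are constant on the fibres of $f$. Also $fg=g^df$ for $g\in G$, and every element of $G$ is a $d$-th power. Therefore composition with $f$ is a bijection of $\mathcal C$.

*Proof of Theorem 2.* The given component is preserved by a nontrivial element of $G$. Lemmas 1, 5 and 4 provide a function $h$. Define $h_k\in\mathcal C$ for $k\in\mathbb Z$ by $h_0=h$ and $h_{k+1}=h_k\circ f$. Put
$$\rho=\sum_{k\ge1}h_{-k}-\sum_{k\ge0}(1-h_k).$$
By (1), outside any neighbourhood of $+\infty$ the first sum has finitely many nonzero terms. The same holds for the second sum outside any neighbourhood of $-\infty$. Hence $\rho$ is continuous on $A$. It tends to $\pm\infty$ at the poles, because $h_k(-\infty)=0$ and $h_k(+\infty)=1$ for all $k$. Finally,
$$\rho\circ f=\rho+h_0+(1-h_0)=\rho+1.\qquad∎$$

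**Lemma 6** *If $f$ has a radial coordinate, then it has a radial coordinate $\rho$ such that, for all $-\infty\le a<b\le+\infty$:*

*(i) $\rho^{-1}(a,b)$ is a $G$-invariant open annulus containing a circle;*

*(ii) every continuous $G$-invariant real function on $\rho^{-1}(a,b)$ is a continuous function of $\rho$.*

*Proof.* Let $q:S^2\to Q$ identify the points that $\mathcal C$ does not distinguish. Then $Q$ is a metrizable continuum. The arctangent of a radial coordinate belongs to $\mathcal C$, so each pole is a whole fibre of $q$.

Let $Z$ be any other fibre and let $x\in Z$. Take an open neighbourhood $O$ of $q(x)$ that avoids the images of the poles. Let $V$ be the component of $q^{-1}(O)$ containing $x$. The infinite orbit $Gx$ accumulates at a point of $Z$, so two of its points lie in one component of $q^{-1}(O)$. Thus a nontrivial element of $G$ preserves $V$. By Lemma 1, $V$ contains a circle and meets all its translates. Hence $V$ is $G$-invariant.

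Choose a continuous function $\xi$ on $Q$, supported in $O$, with $\xi(q(x))=1$. The function equal to $\xi\circ q$ on $V$ and to $0$ elsewhere belongs to $\mathcal C$. Therefore $Z\subset V$.

As $O$ shrinks to $q(x)$, the continua $\overline V$ decrease to $Z$. So $Z$ is connected. It separates the poles, since every $V$ contains a circle. Now $q$ is closed and has connected fibres, so preimages of connected sets are connected. Thus every point of $Q$ other than $q(\pm\infty)$ is a cut point, and $Q$ is an arc with these two endpoints.

The mapping $f$ induces a homeomorphism of $Q$, under which all interior points tend to $q(+\infty)$. We can therefore identify the interior of $Q$ with $\mathbb R$ so that this homeomorphism is $r\mapsto r+1$. Let $\rho=q|_A$.

The set $\rho^{-1}(a,b)$ is connected, its complement consists of two disjoint continua, and it contains one of the sets $V$. This proves (i). A function as in (ii), multiplied by a compactly supported cutoff function of $\rho$, extends to an element of $\mathcal C$. This proves (ii). ∎

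## Construction of the angular coordinate.

Call a real function $\theta$ on a $\Gamma$-invariant subset of $\tilde A$ *equivariant* if $\theta\circ T_t=\theta+t$ for all $t\in\Gamma$. The next lemma is the ordering argument of [4, 6].

Let $R\subset A$ be a $G$-invariant open annulus containing a circle, and put $\tilde R=\pi^{-1}(R)$. Let $L$ be a lift of a properly embedded line joining the two ends of $R$. By the Schoenflies theorem, $\tilde R\setminus L$ has two components. For every $x\in\tilde R$ and all large $n$, one of them, the *left side*, contains $T^{-n}x$, and the other contains $T^nx$.

For two disjoint such lines, the left sides intersect and the right sides intersect. Hence one left side contains the closure of the other.

**Lemma 7** *If $L$ is free, there is a continuous equivariant function $\theta$ on $\tilde R$ with $\theta\le t$ on the left of $L_t$ and $\theta\ge t$ on its right. All sets $\{\theta<s\}$ and $\{\theta>s\}$ are connected.*

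*Proof.* Let $E$ be the left side of $L$. Then $E_t$ is the left side of $L_t$. For $t>0$ the inclusion $E_t\subset E$ is impossible, since it would give $E_n\subset E$ for arbitrarily large integers $n$. Hence $\overline{E_s}\subset E_t$ for $s<t$.

Put $\theta(x)=\inf\{t:x\in E_t\}$. This function is finite and equivariant, and it satisfies the stated inequalities. The sets
$$\{\theta<s\}=\bigcup_{t<s}E_t,\qquad\{\theta>s\}=\bigcup_{t>s}(\tilde R\setminus\overline{E_t})$$
are open and connected. ∎

*Proof of Theorem 1: the alternative.* Every periodic component $P$ contains a line joining the poles. Indeed, take a path in $P$ from a point $x$ to $f^p(x)$. Concatenate it with its forward images and its successive backward lifts under the covering $f^p:P\to P$. By (1) the result runs from $-\infty$ to $+\infty$, and it contains the required line.

Suppose that $P$ is not free. By Lemma 1 it contains a circle and is $G$-invariant. Every periodic component meets this circle, so $P$ is the only one. In particular $f(P)=P$, and $G$-invariance gives $f^{-1}(P)=P$.

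If this $P$ were finitely connected, the $d$-sheeted covering $f:P\to P$ would force its Euler characteristic to vanish. Then $P$ would be an annulus, contrary to Theorem 3. So $P$ is infinitely connected. The mapping $H$ is constructed in the next section.

*Case (I).* Let $P$ be free. By Lemma 1 it contains no non-contractible loop, so it lifts homeomorphically to a free component $\tilde P$ of $\pi^{-1}(W)$.

Let $\Delta$ be a closed disc in $\tilde A$ with boundary in $\tilde P$. For $t\ne0$, the discs $\Delta$ and $\Delta_t$ have disjoint boundaries. They are not nested, since $T_t$ has no fixed point. Thus $\Delta$ is free, and so $\Delta\subset\tilde P$. Hence $P$ is a disc. By (1), $f^p$ generates a free properly discontinuous action on $P$. The quotient is an orientable surface with fundamental group $\mathbb Z$, that is, an annulus. Therefore $f^p|_P$ is conjugate to a translation.

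Let $L\subset\tilde P$ be the lift of a line joining the poles. Take $\theta$ from Lemma 7 with $R=A$. A connected set on which $\theta$ is not constant meets infinitely many lines $L_t$. These lines lie in distinct components of $\pi^{-1}(W)$. So $\theta$ is constant on every component.

In particular, $\theta$ equals a constant $c$ on $F^{-1}(L)$, and it equals $c+t$ on $F^{-1}(L_{dt})$. The connected set $F(\{\theta<c+t\})$ thus misses $L_{dt}$. It contains $FT^{-n}x=T^{-dn}Fx$ for large $n$, so it lies on the left of $L_{dt}$. Similarly, $F(\{\theta>c+t\})$ lies on the right. Hence $\theta\circ F=d(\theta-c)$. After subtracting $dc/(d-1)$ from $\theta$, we have $\theta\circ F=d\theta$. Then $\theta$ descends to an angular coordinate.

It remains to compare the periods. Let $\alpha=\theta(\tilde P)$, and let $m$ be the period of $\alpha \bmod 1$. Then $m$ divides $p$. Put $K=T^{-j}F^m$, where $j=(d^m-1)\alpha\in\mathbb Z$. The set $K^{p/m}(\tilde P)$ is a lift of $P$ on which $\theta=\alpha$, so it equals $\tilde P$.

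Suppose that $m<p$. Then $K(L)$ misses $\tilde P$. Since $K$ sends left sides to left sides, $K$ or $K^{-1}$ maps the closed left side of $L$ into its interior. Thus $K(L)$ separates $L$ from $K^{p/m}(L)$. Both of these lines lie in the connected set $\tilde P$, a contradiction. ∎

## Construction of the semiconjugacy.

Assume that the periodic component $P$ is not free. By Theorem 2 we may choose $\rho$ as in Lemma 6. We also write $\rho$ for $\rho\circ\pi$.

**Lemma 8** *For every $c\in\mathbb R$ there is a free arc in $\tilde A$ on which $\rho$ takes values both below and above $c$.*

*Proof.* Since $P$ is open and contains a line joining the poles, it contains a polygonal path crossing the level $c$. So there are points $x_0,\dots,x_k\in\tilde A$ with $\rho(x_0)<c<\rho(x_k)$, and free arcs $U^i$ containing $x_{i-1}$ and $x_i$. Choose such a chain with $k$ minimal, without requiring the arcs to lie over $W$.

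Suppose that $k\ge2$. By minimality, $\rho\le c$ on $U^1$ and $\rho\ge c$ on $U^2$. Hence $\rho=c$ on $U^2\cap\Gamma U^1$. By Lemma 6(ii), every function in $\mathcal C$ is constant on the projection of this set. By Lemma 4, the pair $(U^1,U^2)$ is not linked.

Thus $S(U^1,U^2)=\{0\}$, and $U^1\cup U^2$ is free. This union contains an arc from $x_0$ to $x_2$, which shortens the chain. Therefore $k=1$. ∎

*Proof of Theorem 1: case (II).* By Lemma 8, every $c$ lies in an interval $(a,b)$ such that a free line joins the ends of $\rho^{-1}(a,b)$. Lemma 7 gives a continuous equivariant function over this annulus. Glue these functions by a partition of unity in the variable $\rho$. The result is a continuous equivariant function $\theta_0$ on $\tilde A$.

The function $\theta_0\circ F-d\theta_0$ is $\Gamma$-invariant. By Lemma 6(ii) it equals $\gamma\circ\rho$ with $\gamma$ continuous. The equation
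$$\beta(r+1)=d\beta(r)-\gamma(r)$$
has a continuous solution: choose $\beta$ on $[0,1]$ so that it holds at $r=0$, and extend in both directions. Then $\theta=\theta_0+\beta\circ\rho$ is equivariant and satisfies $\theta\circ F=d\theta$. The pair $(\rho,\theta)$ descends to $A$ and extends to a continuous mapping $H:S^2\to S^2$ with $H\circ f=\Phi\circ H$.

We next show that the fibres are nonempty and connected. Fix finite $a<b$ and put $\Sigma=\{a<\rho<b\}\subset\tilde A$. By Lemma 6(i), $\Sigma$ is homeomorphic to the plane.

For large $n$, the mapping $T^{-n}$ moves any given path in $\Sigma$ into $\{\theta<s\}$. Consequently one component $N(s)$ of $\Sigma\cap\{\theta<s\}$ contains $T^{-n}z$ for every $z\in\Sigma$ and all large $n$. Put
$$\theta^*(x)=\inf\{s:x\in N(s)\}.$$
This function is finite and equivariant, and $\theta^*\ge\theta$. If $x$ and $y$ lie in a connected set $V\subset\Sigma$, then
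$$\theta^*(y)\le\max\bigl(\theta^*(x),\sup\nolimits_V\theta\bigr).$$
It follows that $\theta^*$ is continuous, and that it is locally constant wherever $\theta^*>\theta$.

By Lemma 6(ii), $\theta^*-\theta$ is a continuous function of $\rho$. If it were positive somewhere, $\theta^*$ would be constant on a whole strip $\{a'<\rho<b'\}$, contrary to equivariance. So $\theta^*=\theta$, which means that $\Sigma\cap\{\theta<s\}$ is connected for every $s$. The same argument applies to $\Sigma\cap\{\theta>s\}$.

Since $\Sigma$ is simply connected, the Mayer–Vietoris sequence shows that every set
$$\{a<\rho<b,\ \ s<\theta<s'\}$$
is connected. These sets are nonempty and relatively compact. Each fibre of $(\rho,\theta)$ is a decreasing intersection of their closures, so it is a nonempty continuum. The fibres of $H$ over $A$ are the projections of these continua.

Finally, each level set of $\rho$ in $A$ contains a minimal set of $G$. As in the proof of Theorem 3, this set lies in $\Lambda$. Its image under $\theta$ is closed and invariant under a dense group of rotations, so it is the whole circle. Hence $H(\Lambda)=A$. ∎

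*Proof of the Corollary.* If there are finitely many components, one of them is periodic. None is free, since $G$ is infinite. If $\Lambda$ is totally disconnected, then $W$ is nonempty and connected. ∎

## Construction of examples.

As in [2], we start from a circle covering that has an interval of periodic points. Define a homeomorphism $\psi$ of $\mathbb R$ by
$$\psi(x)=x\ \text{ on }[0,\tfrac12],\qquad\psi(x)=3x-1\ \text{ on }[\tfrac12,1],\qquad\psi(x+1)=\psi(x)+2.$$
The uniform limit $\chi=\lim2^{-n}\psi^n$ is nondecreasing. It satisfies $\chi\circ\psi=2\chi$ and $\chi(x+1)=\chi(x)+1$, and it vanishes on $[0,\frac12]$.

Every interval has an iterate that meets $(0,\frac12)+\mathbb Z$, since otherwise its length would be tripled indefinitely. Hence $\chi$ is locally constant outside a closed nowhere dense set $X$, with $X+1=X$.

**Example 1** *Case (II) occurs, with $\Lambda$ totally disconnected.*

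The region $\{(x,y):\chi(x)>\chi(y)\}$ is open and meets each line $x+y=\text{const}$ in a ray. Its quotient by the translation $(1,1)$ is an open annulus. The formula $(x,y)\mapsto(\psi(x),\psi(y))$ defines a double covering $f_0$ of this annulus. The function $\log_2(\chi(x)-\chi(y))$ is proper and increases by $1$ under $f_0$. So $f_0$ extends to a north–south mapping.

Suppose that $\chi$ is constant on an interval $J$. If $x,x'\in J$ and $\psi^n(x)=\psi^n(x')+j$ with $j\in\mathbb Z$, then applying $\chi$ gives $j=0$. Hence all iterates of $f_0$ are injective on the projection of $\{x\in J\}$. The same holds for $y$. Thus $\Lambda$ lies in the projection of $X\times X$, which is totally disconnected.

**Example 2** *In case (I) a radial coordinate need not exist.*

Let $f(r,\phi)=(r+c(\phi),\psi(\phi))$, where $c(\phi)=2-\cos2\pi\phi$. The strip $\{0<\phi<\frac12\}$ is free and invariant, so $W$ has a periodic component. Put
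$$\phi_n=\tfrac12(1+3^{-n}),\qquad r_n=n-\sum_{k=1}^nc(\phi_k).$$
Then $f^n(r_n,\phi_n)=f^n(0,0)$, while $r_n\to-\infty$ because $c(\phi_k)\to3$. A radial coordinate would take one value at all the points $(r_n,\phi_n)$, which is impossible. In particular, the component is of type (I).

**Example 3** *The hypothesis of Theorem 2 does not give an angular coordinate.* (The first covering without one is in [6].)

Take $f_0$ from Example 1, with its lift $F_0$, its group $T_t$ and its function $\rho$ from Lemma 6. Put $B_n=\{n<\rho<n+\frac12\}$ for $n\ge0$. Let $f=f_0\circ k$, where the homeomorphism $k$ is the identity outside these annuli and comes from a compactly supported isotopy in each of them. Let $F$ be the corresponding lift.

Then $|\rho\circ f^n-\rho-n|<\frac12$, so $f$ is a north–south mapping. On $\{\frac12<\rho<1\}$ its iterates agree with those of $f_0$. Hence its superwandering set contains a circle, and by Lemma 1 the hypothesis of Theorem 2 holds.

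We choose $k$ inductively. Fix a closed disc $\Delta\subset\pi^{-1}(B_0)$ and a point $x\in\Delta$. Once $k$ is defined on $B_0,\dots,B_{n-1}$, the mapping $F^n$ is known on $\Delta$. Choose $y_n\in\Delta$ with $\pi F^ny_n\ne\pi F^nx$. Define $k$ on $B_n$ by pushing $\pi F^ny_n$ along a path in $B_n\setminus\{\pi F^nx\}$ whose lift joins $F^ny_n$ to $T_{n2^n+1/2}F^nx$, keeping $\pi F^nx$ fixed. Then
$$F^{n+1}y_n=T^{\,n2^{n+1}+1}F^{n+1}x .$$
A lift $\theta$ of an angular coordinate would satisfy $\theta(y_n)-\theta(x)>n$ for all $n$. This is impossible on the compact set $\Delta$. By Theorem 1, no component of the superwandering set of this mapping is periodic.
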